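\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite,geometry,enumerate,mathtools}
\usepackage{hyperref}
\hypersetup{colorlinks,allcolors=blue}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\bdry}{bdry}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\rk}{rk}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\title{Finite and Linear Convergence of the Circumcentered-Reflection Method on Convex Cones in Arbitrary Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

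\begin{abstract}
The circumcentered-reflection method (CRM) looks for a common point of two convex sets by means of reflections and circumcenters. Liao proved that it needs at most three steps for two closed convex cones in the plane. We extend this theorem to every dimension in two ways. First, we view CRM as the case $m=2$ of a method that uses up to $m$ supporting hyperplanes per step. We show that three steps suffice for all closed convex cones in $\R^n$ if $m\geq n$, and that finite convergence can fail if $m<n$. Second, we prove that the unmodified CRM converges linearly, from every starting point and with explicit constants, on any two polyhedral cones in $\R^n$. The convergence is finite unless the limit lies on a face of the intersection of codimension at least three. Lastly, we prove that CRM converges on every pair of closed convex cones in $\R^3$, and we construct a pair in $\R^4$ on which it does not converge.
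\end{abstract}

\section{Introduction}

The convex feasibility problem asks for a point common to given closed convex sets, and projection methods are a standard way to solve it \cite{BB}. The circumcentered-reflection method (CRM) of Behling, Bello-Cruz and Santos \cite{BCS2018} reflects the current point in two sets in turn and moves to the circumcenter of the three points obtained. It converges linearly for affine subspaces \cite{BCS2018,BCSlin}. It also converges for a convex set and an affine subspace when started in the subspace, which covers the product space reformulation of the general problem \cite{BCS2021}. Applied directly to two convex sets, CRM may be undefined or fail to converge \cite{ACT}, and this led to a centralized variant \cite{cCRM}.

Finite convergence is known in a few situations. Hyperplanes and half-spaces are treated in \cite{BCS2020,Ouyang}, and perturbed circumcenter methods that terminate under a Slater condition are developed in \cite{PACA}; see also \cite{GBH}. The closest work to ours is by Liao \cite{Liao}, whose main result \cite[Theorem 6]{Liao} says that CRM solves the problem for two closed convex cones in $\R^2$ within three steps. The same paper gives a three-step result for proper polyhedral cones in $\R^3$ when the starting point makes a small angle with the intersection \cite[Theorem 18]{Liao}. An earlier preprint \cite{Liao22} asserted the three-step bound in Hilbert spaces, but its argument is valid only in the plane. We know of no theorem that gives even the convergence of CRM, from all starting points, for general polyhedral cones in $\R^3$.

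In this paper we remove the restriction on the dimension. We define CRM of order $m$, which is CRM itself when $m=2$. It solves the problem for all closed convex cones in $\R^n$ within three steps if $m\geq n$, and it need not terminate if $m<n$ (Theorem~\ref{main}). Our second main theorem applies to every order, and in particular to the unmodified method. On any two polyhedral cones in $\R^n$, CRM converges globally at a linear rate that is independent of the starting point. It stops after three steps on an explicit region, and after an explicitly bounded number of steps whenever its limit avoids certain faces of codimension at least three (Theorem~\ref{poly}). Each of these two theorems contains Liao's planar theorem. In $\R^3$ it follows that every such CRM sequence terminates or tends linearly to the origin (Corollary~\ref{R3poly}). For arbitrary closed convex cones, we show that CRM always converges in $\R^n$ if and only if $n\leq3$ (Theorem~\ref{R3} and Example~\ref{R4}).

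We take the analysis of degenerate steps (Lemma~\ref{degenerate}) and the use of local conicity from \cite{Liao}. Accumulating supporting hyperplanes is a known idea. Pang \cite{Pang} does this with half-spaces and obtains finite convergence on cones under an additional condition. For linear systems, a dimension count like the one in Theorem~\ref{main}(i) appears in work of Rieger \cite{Rieger}. Bauschke and Tung \cite{BT}, extending a theorem of G\"unt\"urk and Thao, show that sequences of relaxed projections onto finitely many polyhedral cones have finite length. Their reduction to finitely many subspaces does not cover CRM, whose steps are projections onto subspaces from a family that is in general infinite.

The paper is organized as follows. Section~\ref{Pl} fixes the notation and defines the methods. Section~\ref{F} proves the three-step theorem in $\R^n$. Section~\ref{PC} treats polyhedral cones, and Section~\ref{PS} treats polyhedral sets. Section~\ref{NC} deals with nonpolyhedral cones in $\R^3$ and $\R^4$.

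\section{Preliminaries}\label{Pl}

\subsection{Notations and auxiliary results}

Throughout, $n\geq2$, and $A,B\subseteq\R^n$ are closed convex sets with $A\cap B\neq\varnothing$. Points of $A\cap B$ are called \textit{feasible}. The standard basis is $e_1,\dots,e_n$. The closed ball with center $w$ and radius $\rho\in(0,\infty]$ is $\Ball_\rho(w)$. We write $d_S$ for the distance to a set $S$, with $d_\varnothing\equiv\infty$, and we define the \textit{residual}
\[\delta(x)\coloneqq\max\{d_A(x),d_B(x)\}.\]

For a nonempty closed convex set $S$, let $P_S$ be the projection onto $S$ and let $R_S\coloneqq2P_S-\Id$. The map $P_S$ is nonexpansive. In the examples we compute projections by the following observation: if a half-space $H$ contains $S$ and $P_H(v)\in S$, then $P_S(v)=P_H(v)$.

If $S$ is a closed convex cone, with polar cone $S^\ominus\coloneqq\{u\mid\langle u,s\rangle\leq0\text{ for all }s\in S\}$, then
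\begin{equation}\label{cone}
v-P_S(v)\in S^\ominus,\qquad\langle v-P_S(v),P_S(v)\rangle=0,\qquad\|R_S(v)\|=\|v\|.
\end{equation}
The first two relations are standard \cite[Chapter 6]{BC}, and the third follows from the second. The \textit{rank} $\rk(A,B)$ of a pair of closed convex cones is the codimension of the largest linear subspace contained in $A\cap B$. It is at most $n$.

\subsection{Circumcentered-reflection method (CRM)}

Given $x\in\R^n$, we always write $y\coloneqq R_A(x)$ and $z\coloneqq R_B(y)$. The CRM operator $C_T$ sends $x$ to the point of $\aff\{x,y,z\}$ that is equidistant from $x,y,z$, if there is one.

It is convenient to describe $C_T$ by hyperplanes. The \textit{mirror} of $S$ at $v$ is
\[M_S(v)\coloneqq\{w\mid\langle v-P_S(v),w-P_S(v)\rangle=0\}.\]
This is the set of points equidistant from $v$ and $R_S(v)$. It equals $\R^n$ if $v\in S$, and otherwise it is a supporting hyperplane of $S$ that does not contain $v$. The points equidistant from $x,y,z$ therefore form the set
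\[F(x)\coloneqq M_A(x)\cap M_B(y).\]
When nonempty, $F(x)$ is a translate of $\{x-y,y-z\}^\perp$. Hence $C_T(x)$ exists exactly when $F(x)\neq\varnothing$, and then
\[C_T(x)=P_{F(x)}(x).\]

We call $x$ \textit{degenerate} if $x,y,z$ are not pairwise distinct. In that case $C_T(x)$ is the midpoint of the segment they span. If $x$ is nondegenerate and $F(x)\neq\varnothing$, then $F(x)$ has codimension two, because three distinct points of a sphere are not collinear.

\subsection{CRM of order $m$}

\begin{definition}\label{order}
Let $m\geq2$ be an integer. If $x$ is degenerate, put $C_m(x)\coloneqq C_T(x)$. Otherwise put $F_2\coloneqq F(x)$ and $c_2\coloneqq C_T(x)$. Starting with $j=2$, and as long as $j<m$ and $c_j\notin A\cap B$, put
\[F_{j+1}\coloneqq F_j\cap M_S(c_j),\qquad c_{j+1}\coloneqq P_{F_{j+1}}(x),\]
where $S=A$ if $c_j\notin A$ and $S=B$ otherwise. Then $C_m(x)$ is the last point $c_j$ constructed. It is undefined if some $F_j$ is empty. \textit{CRM of order $m$} is the iteration $x_{k+1}=C_m(x_k)$.
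\end{definition}

Thus $C_2=C_T$, and ``CRM'' without a stated order always means this case. In general, $C_m(x)$ is the circumcenter of at most $m+1$ points, namely $x,y,z$ and the images of $x$ in the added mirrors. Each added mirror costs at most two projections and one Gram--Schmidt step. Feasible points are fixed by $C_m$, and we say that a sequence \textit{converges finitely} if one of its terms is feasible.

\section{Finite convergence of CRM of order $m$ on closed convex cones in $\R^n$}\label{F}

Two lemmas precede the main theorem of this section.

\begin{lemma}\label{energy}
Let $A,B$ be closed convex cones. Then $C_m$ is defined everywhere and is positively homogeneous, the points $y$ and $c_j$ have norm at most $\|x\|$, and
\begin{equation}\label{pyth}
\|C_m(x)\|^2+\|x-C_m(x)\|^2=\|x\|^2,\qquad\delta(x)\leq2\|x-C_m(x)\|.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{cone}, $\|y\|=\|x\|$ and every mirror contains $0$. So $F(x)$ and the sets $F_j$ are linear subspaces, and they do not change when $x$ is multiplied by a positive number. Each $c_j$, and $C_m(x)$ itself, is the projection of $x$ onto one of these subspaces. This proves everything except the last inequality.

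The ball with center $C_T(x)$ and radius $s=\|x-C_T(x)\|$ contains $x,y,z$. It therefore contains $(x+y)/2\in A$ and $(y+z)/2\in B$, which gives $\delta(x)\leq2s$. Finally, $s\leq\|x-C_m(x)\|$ because $C_m(x)\in F(x)$.
\end{proof}

The next lemma is the case analysis from the proof of \cite[Theorem 6]{Liao}.

\begin{lemma}\label{degenerate}
If the iterates $x_0,x_1,x_2$ are all degenerate, then $x_3\in A\cap B$.
\end{lemma}

\begin{proof}
Let $x$ be degenerate. If $x\in A$, then $C_T(x)=P_B(x)\in B$. If $x\notin A$, then $z\in\{x,y\}$ and $C_T(x)=(x+y)/2=P_A(x)\in A$.

If $x\in B\setminus A$, this last point also lies in $B$. Indeed, when $z=y$ we have $y\in B$ and can use convexity, and when $z=x$ we have $(x+y)/2=P_B(y)$.

Consequently $x_0$ or $x_1$ lies in $A$, the next iterate lies in $B$, and the one after it is feasible.
\end{proof}

We can now prove our first main theorem.

\begin{theorem}\label{main}
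Let $m,n\geq2$.
\begin{enumerate}[(i)]
\item Let $A,B\subseteq\R^n$ be closed convex cones. If $m\geq n$, or more generally if $m\geq\rk(A,B)$, then CRM of order $m$ reaches $A\cap B$ from every starting point in at most three steps. The number three cannot be lowered.
\item If $m<n$, there are polyhedral cones $A,B\subseteq\R^n$ and a starting point from which CRM of order $m$ never reaches $A\cap B$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $L$ be the largest linear subspace in $A\cap B$. Since $A^\ominus,B^\ominus\subseteq L^\perp$, every mirror contains $L$ by \eqref{cone}.

Let $x$ be nondegenerate. Then $F_2$ has codimension two. Each added mirror raises the codimension by one, because it misses the point $c_j\in F_j$. If the construction stops at some $j<m$, then $c_j$ is feasible. Otherwise $F_m$ contains $L$ and has codimension $m\geq\rk(A,B)$, so $c_m\in F_m=L$. In both cases $C_m(x)$ is feasible. Together with Lemma~\ref{degenerate}, this gives $x_3\in A\cap B$ for every $x_0$.

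For sharpness, take $A=e_1^\perp$, $B=(e_1+e_2)^\perp$ and $x_0=e_1+e_2$. Then $R_A(x_0)\in B$, so $x_1=e_2\in A$ and $x_2=P_B(e_2)=(e_2-e_1)/2\notin A$.

(ii) Replacing $A,B,x_0$ by $A\times\R,B\times\R,(x_0,0)$ only appends a zero coordinate to the iterates. We may therefore assume $n=m+1$. Put $\one\coloneqq e_1+\dots+e_n$ and $g_l\coloneqq\one+2^{-l}e_l$ for $1\leq l<n$. Let
\[A\coloneqq\{v\mid\langle g_l,v\rangle\leq0\text{ for }1\leq l<n\},\qquad B\coloneqq\one^\perp.\]

Suppose that $v\in B$ and that its first $n-1$ coordinates belong to $\{0,\tau\}$, where $\tau>0$, and are not all zero. Let $i$ be the index of the first nonzero one. We claim that
\begin{equation}\label{claim}
v\notin A\quad\text{and}\quad M_A(v)=g_i^\perp.
\end{equation}
Indeed, $\langle g_i,v\rangle=2^{-i}\tau>0$. For $l\neq i$ we have $\langle g_l,v\rangle\leq2^{-i-1}\tau$ and $\langle g_l,g_i\rangle\geq n\geq\|g_i\|^2/2$. So the projection $v-2^{-i}\tau g_i/\|g_i\|^2$ of $v$ onto the $i$th half-space lies in $A$, which proves \eqref{claim}.

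For $J\subseteq\{1,\dots,n-1\}$, let
\[L_J\coloneqq B\cap\bigcap_{l\in J}g_l^\perp=B\cap\bigcap_{l\in J}e_l^\perp.\]
Take $x=e_i-e_n$ with $i<n$. By \eqref{claim}, $x-y$ is a positive multiple of $g_i$, so $y\notin B$ and $M_B(y)=B$. Since $g_i$ and $\one$ are linearly independent, $x$ is nondegenerate and $F_2=L_{\{i\}}$. For every $J$ containing $i$,
\[P_{L_J}(x)=\frac1{n-|J|}\sum_{l\in\{1,\dots,n\}\setminus J}e_l\;-\;e_n.\]
If $|J|\leq n-2$, then \eqref{claim} applies to this point, with an index outside $J$. By induction, the construction runs until $j=m$, and each $F_j$ equals some $L_J$ with $i\in J$ and $|J|=j-1$. At the end $|J|=n-2$, so $C_m(e_i-e_n)=\frac12(e_l-e_n)$ for some $l<n$. By homogeneity, every iterate from $e_1-e_n$ has the form $2^{-k}(e_l-e_n)$ with $l<n$, and no such point lies in $A$.
\end{proof}

The case $m=n=2$ of part (i) is \cite[Theorem 6]{Liao}. Part (ii) shows that the unmodified method has no unconditional finite convergence when $n\geq3$. The next section describes what it does instead.

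\section{Linear and finite convergence of CRM on polyhedral cones in $\R^n$}\label{PC}

For cones, Lemma~\ref{energy} controls the distance from the iterates to the apex, but not the distance to an arbitrary feasible point. We show that every $x$ has its own local apex, at a distance bounded by a fixed multiple of $\delta(x)$.

\subsection{Local apexes}

\begin{lemma}\label{local}
Suppose that $A$ and $B$ coincide on $\Ball_\rho(w)$ with $w+A_0$ and $w+B_0$, where $A_0,B_0$ are closed convex cones. Let $x_0\in\Ball_\rho(w)$. Then CRM of order $m$ for $(A,B)$ is well defined from $x_0$, and $(x_k-w)$ is the sequence it generates for $(A_0,B_0)$ from $x_0-w$. In particular,
\begin{equation}\label{telescope}
\|x_k-w\|^2+\sum_{j<k}\|x_{j+1}-x_j\|^2=\|x_0-w\|^2\qquad(k\geq0).
\end{equation}
\end{lemma}

\begin{proof}
The method commutes with translations, so let $w=0$. The maps $P_A$ and $P_{A_0}$ are nonexpansive and fix $0$, so they map the ball into itself. On the ball, both therefore equal the projection onto $A\cap\Ball_\rho(0)$. The same holds for $B$ and $B_0$. By Lemma~\ref{energy}, the iteration for $(A_0,B_0)$ applies these projections only to points of the ball. So the two iterations agree, and \eqref{telescope} follows by summing the identity in \eqref{pyth}.
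\end{proof}

From here to the end of Section~\ref{PS}, the sets are polyhedral:
\[A=\{x\mid h_i(x)\leq0,\ i\in I_A\},\qquad B=\{x\mid h_i(x)\leq0,\ i\in I_B\}.\]
Here $I_A,I_B$ are disjoint finite sets with union $I$, and $h_i(x)=\langle u_i,x\rangle-\beta_i$ with $\|u_i\|=1$. For cones we take all $\beta_i=0$. For $w\in\R^n$, put
\[I(w)\coloneqq\{i\mid h_i(w)=0\},\quad\rk(w)\coloneqq\dim\spn\{u_i\mid i\in I(w)\},\quad\rho(w)\coloneqq\min_{i\notin I(w)}|h_i(w)|,\]
with $\min\varnothing=\infty$. The \textit{singular set of order $m$} is
\[\Sigma_m\coloneqq\{w\in A\cap B\mid I(w)\text{ meets both }I_A\text{ and }I_B,\text{ and }\rk(w)>m\}.\]
If $w\in\Sigma_m$, then the face $\{v\in A\cap B\mid I(v)\supseteq I(w)\}$ lies in $\Sigma_m$. Hence $\Sigma_m$ is a finite union of faces of $A\cap B$ of dimension at most $n-m-1$. It is closed, and it is empty if $m\geq n$.

\begin{lemma}\label{regular}
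Let $w\in A\cap B$ and $\|x_0-w\|\leq\rho(w)$. Then CRM of order $m$ is well defined from $x_0$ and satisfies \eqref{telescope}. If $w\notin\Sigma_m$, then $x_3\in A\cap B$.
\end{lemma}

\begin{proof}
Let $A_w\coloneqq\{v\mid\langle u_i,v\rangle\leq0,\ i\in I_A\cap I(w)\}$, and define $B_w$ in the same way. The constraints outside $I(w)$ hold throughout $\Ball_{\rho(w)}(w)$, so Lemma~\ref{local} applies with the cones $A_w,B_w$.

Let $w\notin\Sigma_m$. If one of $A_w,B_w$ is $\R^n$, then one step for this pair is the projection onto the other cone, and the result is feasible. Otherwise $\rk(A_w,B_w)=\rk(w)\leq m$, and Theorem~\ref{main}(i) applies.
\end{proof}

Let $r\coloneqq\dim\spn\{u_i\mid i\in I\}\leq n$. Let $\sigma$ be the smallest positive distance from a vector $u_i$ to the span of a (possibly empty) subfamily of $(u_l)_{l\in I}$, with $\sigma=1$ if $I=\varnothing$. A condition number of this kind is used in linear programming \cite{BR}. Put
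\[K\coloneqq\Big(1+\frac1\sigma\Big)^r,\qquad\theta\coloneqq\Big(1-\frac1{4K^2}\Big)^{1/2}.\]
Finally, consider the pairs $(i,J)$, with $J\subseteq I$, such that $\{x\mid h_l(x)=0,\ l\in J\}$ is nonempty and $h_i$ is a nonzero constant on it. Let $\gamma>0$ be the least absolute value of these finitely many constants, with $\gamma=\infty$ if there is no such pair. For cones, every $h_i$ vanishes at $0$, so $\gamma=\infty$.

\begin{lemma}\label{apex}
If $K\delta(x)<\gamma$, there is $w\in A\cap B$ such that
\[\|x-w\|\leq\rho(w)\qquad\text{and}\qquad\|x-w\|\leq K\delta(x).\]
\end{lemma}

\begin{proof}
Write $\delta=\delta(x)$. Each $h_i$ is $1$-Lipschitz and is nonpositive on $A$ or on $B$, so $h_i(x)\leq\delta$. We construct points $w_0=x,w_1,\dots$ such that, with $t_j\coloneqq\|x-w_j\|$,
\begin{equation}\label{induction}
\rk(w_j)\geq j,\qquad t_j+\delta\leq(1+1/\sigma)^j\delta.
\end{equation}
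These conditions hold for $j=0$. They force $j\leq r$ and $t_j+\delta\leq K\delta$.

If $w_j$ is feasible and $t_j\leq\rho(w_j)$, we stop and take $w=w_j$. Otherwise there is an index $i$ with
\[0<|h_i(w_j)|\leq t_j+\delta<\gamma.\]
Indeed, if $w_j$ is infeasible, any violated constraint satisfies $0<h_i(w_j)\leq h_i(x)+t_j$. If $\rho(w_j)<t_j$, we take an index attaining $\rho(w_j)$.

By the definition of $\gamma$, the function $h_i$ is not constant on $\{v\mid h_l(v)=0,\ l\in I(w_j)\}$. So the component $\tilde u$ of $u_i$ orthogonal to $\spn\{u_l\mid l\in I(w_j)\}$ is nonzero, and therefore $\|\tilde u\|\geq\sigma$. Put
\[w_{j+1}\coloneqq w_j-\frac{h_i(w_j)}{\|\tilde u\|^2}\,\tilde u.\]
Then $I(w_{j+1})\supseteq I(w_j)\cup\{i\}$, so the rank increases. Moreover, $t_{j+1}\leq t_j+(t_j+\delta)/\sigma$. This proves \eqref{induction} for $j+1$. Since $j$ cannot exceed $r$, the construction stops.
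\end{proof}

\subsection{Global convergence}

Here is our second main theorem. Its case $m=2$ is about the unmodified CRM. We write $\log^+t\coloneqq\log\max\{t,1\}$.

\begin{theorem}\label{poly}
Let $A,B\subseteq\R^n$ be polyhedral cones, let $m\geq2$, and let $(x_k)$ be generated by CRM of order $m$ from any $x_0\in\R^n$.
\begin{enumerate}[(i)]
\item The sequence converges to a point $x^*\in A\cap B$, and
\[\|x_k-x^*\|\leq4K^2\theta^k\delta(x_0)\qquad(k\geq0).\]
\item If $K\delta(x_0)<d_{\Sigma_m}(x_0)$, then $x_3\in A\cap B$.
\item If $x^*\notin\Sigma_m$, the convergence is finite. More precisely, $x_N=x^*$ whenever
\[N>3+8K^2\log^+\frac{2K^2\delta(x_0)}{d_{\Sigma_m}(x^*)}.\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $s_k\coloneqq\|x_{k+1}-x_k\|$ and $E_k\coloneqq\sum_{j\geq k}s_j^2$. Since $\gamma=\infty$, Lemma~\ref{apex} applies to each $x_k$ and gives a point $w^k$. Apply Lemma~\ref{regular} to the sequence started at $x_k$, with $w=w^k$. By \eqref{telescope},
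\begin{equation}\label{trap}
\|x_j-w^k\|\leq\|x_k-w^k\|\quad(j\geq k),\qquad E_k\leq\|x_k-w^k\|^2.
\end{equation}
By Lemma~\ref{apex} and \eqref{pyth}, $\|x_k-w^k\|\leq K\delta(x_k)\leq2Ks_k$. Therefore
\[E_k\leq4K^2s_k^2=4K^2(E_k-E_{k+1}),\]
that is, $E_{k+1}\leq\theta^2E_k$. Since $E_0\leq K^2\delta(x_0)^2$, we obtain $s_k\leq\sqrt{E_k}\leq K\theta^k\delta(x_0)$, and hence
\begin{equation}\label{decay}
\|x_k-w^k\|\leq2K^2\theta^k\delta(x_0).
\end{equation}

The steps are summable, so $(x_k)$ has a limit $x^*$. It is feasible because $\delta(x_k)\leq2s_k\to0$. By \eqref{trap}, $\|x^*-w^k\|\leq\|x_k-w^k\|$. The triangle inequality and \eqref{decay} now give (i).

Under the hypothesis of (ii), we have $\|x_0-w^0\|<d_{\Sigma_m}(x_0)$. So $w^0\notin\Sigma_m$, and Lemma~\ref{regular} gives $x_3\in A\cap B$.

For (iii), suppose that $x_{k+3}$ is infeasible. Then $w^k\in\Sigma_m$ by Lemma~\ref{regular}, so
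\[0<d_{\Sigma_m}(x^*)\leq\|x^*-w^k\|\leq2K^2\theta^k\delta(x_0).\]
As $\theta\leq\exp(-1/(8K^2))$, this forces $k\leq8K^2\log\big(2K^2\delta(x_0)/d_{\Sigma_m}(x^*)\big)$.
\end{proof}

Closed convex cones in $\R^2$ are polyhedral and have $\Sigma_2=\varnothing$, so part (ii) also contains \cite[Theorem 6]{Liao}. We do not claim that $K$ and $\theta$ are optimal. The rank threshold in the definition of $\Sigma_m$ is optimal, because the nonterminating sequence in the proof of Theorem~\ref{main}(ii) converges to a point of rank $m+1$.

\begin{corollary}\label{R3poly}
Let $A,B\subseteq\R^3$ be polyhedral cones. Every CRM sequence converges finitely or converges linearly to $0$. If $K\delta(x_0)<\|x_0\|$, at most three steps are needed.
\end{corollary}

\begin{proof}
Here $\Sigma_2\subseteq\{0\}$, so this follows from Theorem~\ref{poly}.
\end{proof}

The last assertion provides a zone of the kind considered in \cite[Theorem 18]{Liao}, with a different radius and without assuming that the cones are proper, that is, pointed with nonempty interior. The first assertion covers all other starting points.

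Nontermination does occur for proper cones. This is also the claim of \cite[Example 19]{Liao}, but the point $(0,-x_2^0,0)$ used there as a projection onto $B$ does not belong to $B$. We therefore give another example.

\begin{example}\label{square}
Let
\begin{align*}
A&=\{(s_1,s_2,s_3)\mid 2s_3\geq\max\{|2s_1+s_2|,|s_1-2s_2|\}\},\\
B&=\{(s_1,s_2,s_3)\mid 2s_3\geq\max\{|4s_1+s_2|,|s_1-4s_2|\}\}.
\end{align*}
These are proper polyhedral cones, and $e_3$ is interior to both. CRM does not converge finitely from the point $x_0=(2,0,1)$, which lies outside $(A\cap B)^\ominus$.
\end{example}

\begin{proof}
Let $a=(2,1,-2)$ and $b=(4,1,-2)$. We have $\langle a,x_0\rangle=2$, and the projection of $x_0$ onto $a^\perp$ is $\frac19(14,-2,13)\in A$. So $y=\frac19(10,-4,17)$. Next, $\langle b,y\rangle=\frac29$, and the projection of $y$ onto $b^\perp$ is $\frac1{189}(202,-86,361)\in B$. Hence $F(x_0)=a^\perp\cap b^\perp=\R(0,2,1)$ and $C_T(x_0)=\frac15Qx_0$, where $Q(s_1,s_2,s_3)=(-s_2,s_1,s_3)$. The rotation $Q$ preserves both cones, so $x_k=5^{-k}Q^kx_0\notin A$ for all $k$.
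\end{proof}

\section{Finite convergence of CRM on polyhedral sets}\label{PS}

For polyhedral sets that are not cones, a restriction on the starting point is needed even in the plane. In particular, \cite[Theorem 9]{Liao}, which asserts finite convergence from every point for two intersecting polyhedral sets in $\R^2$, does not hold as stated. Its proof applies the convergence theorem of \cite{BCS2021} for the product space reformulation to the direct iteration.

\begin{example}
Let $A=\{(s,t)\mid3t\geq5+|s|\}$ and $B=\{(s,t)\mid t\geq5+|s|\}$, so that $B\subseteq A$. For $x=(5,0)$ we find $P_A(x)=(4,3)$, $y=(3,6)$, $P_B(y)=(2,7)$ and $z=(1,8)$. The points $x,y,z$ are all at distance $10$ from $(-5,0)$. By symmetry, CRM alternates forever between the infeasible points $(5,0)$ and $(-5,0)$.
\end{example}

A small residual excludes this behavior in every dimension.

\begin{theorem}\label{sets}
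Let $A,B\subseteq\R^n$ be polyhedral sets with $A\cap B\neq\varnothing$, and suppose $K\delta(x_0)<\gamma$. Then CRM of order $m$ is well defined from $x_0$, and assertions (i) and (ii) of Theorem~\ref{poly} hold. If $x^*\notin\Sigma_m$, the convergence is finite. If $m\geq n$, at most three steps are needed.
\end{theorem}

\begin{proof}
Let $w$ be given by Lemma~\ref{apex} for $x_0$. As in Lemma~\ref{regular}, the sequence is well defined and $(x_k-w)$ is generated by the cones $A_w,B_w$. These cones are described by a subfamily of the $u_i$, so their constants are at most $K$ and $\theta$. Their residual at $x_0-w$ is at most $\delta(x_0)$, because $A\subseteq w+A_w$ and $B\subseteq w+B_w$. So (i) follows from Theorem~\ref{poly}(i).

Under the hypothesis of (ii), we have $w\notin\Sigma_m$ and Lemma~\ref{regular} applies. This hypothesis always holds if $m\geq n$, since then $\Sigma_m=\varnothing$. If $x^*\notin\Sigma_m$, apply Lemma~\ref{regular} at $x^*$ to an iterate lying in $\Ball_{\rho(x^*)}(x^*)$.
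\end{proof}

\begin{corollary}
Let $A,B\subseteq\R^n$ be polyhedral sets with $A\cap B\neq\varnothing$, let $v_0\in\R^n$, and put $v_{j+1}\coloneqq P_B(P_A(v_j))$. For all sufficiently large $j$, the point $C_n^3(v_j)$ is defined and belongs to $A\cap B$.
\end{corollary}

\begin{proof}
Alternating projections onto two intersecting closed convex subsets of $\R^n$ converge to a common point \cite{BB}. So $\delta(v_j)\to0$, and Theorem~\ref{sets} applies for large $j$.
\end{proof}

Trying three steps of order $n$ from each $v_j$ therefore finds an exactly feasible point in finite time. This needs neither a Slater condition nor knowledge of $K$ and $\gamma$.

\section{Convergence of CRM on closed convex cones in $\R^3$ and $\R^4$}\label{NC}

We now drop polyhedrality and consider only the unmodified method.

\begin{theorem}\label{R3}
Let $A,B\subseteq\R^3$ be closed convex cones. From every starting point, CRM converges to a point of $A\cap B$.
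\end{theorem}

\begin{proof}
Let $D=A\cap B$, and let $\Omega$ be the set of cluster points of $(x_k)$. By \eqref{pyth}, $\|x_k\|$ is nonincreasing, $\|x_{k+1}-x_k\|\to0$ and $\delta(x_k)\to0$. So $\Omega$ is a nonempty subset of $D$ lying on a sphere centered at $0$. It is connected by Ostrowski's theorem, which says that a bounded sequence in $\R^n$ whose steps tend to zero has a connected cluster set \cite[Chapter 1]{BC}.

Suppose that $\Omega$ has more than one point. Then $0\notin\Omega$, and no iterate lies in $D$. If some $w\in\Omega$ were interior to $A$, then $C_T(x)=P_B(x)\in D$ for all $x$ near $w$. If it were interior to $B$, then $R_A(x)\in B$ and $C_T(x)=P_A(x)\in D$ for all $x$ near $w$. Both are impossible, so
\begin{equation}\label{boundary}
\Omega\subseteq\bdry A\cap\bdry B.
\end{equation}

\textit{Case 1: $\inte D=\varnothing$.} Then $D$ lies in a plane $\Pi$ through $0$, and $\Omega$ contains an arc of a circle in $\Pi$ centered at $0$. Let $w$ be an inner point of this arc. The cone $D$ contains a neighborhood of $w$ in $\Pi$. By \eqref{boundary}, $A$ has a supporting plane at $w$, and that plane must be $\Pi$. If $A\subseteq\Pi$, then $A$ coincides with $\Pi$ near $w$. Otherwise, by convexity, $A$ coincides near $w$ with a half-space bounded by $\Pi$. The same holds for $B$. So Lemma~\ref{local} applies on a small ball around $w$, and $\|x_k-w\|$ is nonincreasing once the sequence has entered this ball. Since $w$ is a cluster point, $x_k\to w$, a contradiction.

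\textit{Case 2: there is a unit vector $e\in\inte D$.} By \eqref{boundary}, neither cone is $\R^3$. Hence
\[A=\{u+te\mid u\in e^\perp,\ t\geq f(u)\},\qquad B=\{u+te\mid u\in e^\perp,\ t\geq g(u)\}\]
for finite, convex, positively homogeneous functions $f,g$ on the plane $e^\perp$. By \eqref{boundary}, each $w\in\Omega$ has the form $u+f(u)e$ with $u\neq0$ and $f(u)=g(u)$. The map $w\mapsto u/\|u\|$ is continuous on $\Omega$. It is injective because all points of $\Omega$ have the same norm. Its image therefore contains an open arc, and $f=g$ on the open sector $U$ generated by this arc.

A finite convex function is differentiable on a dense set \cite[Theorem 25.5]{Rock}, and for $f$ this set is invariant under positive scaling. So we can choose $w=u+f(u)e\in\Omega$ with $u\in U$ and $f$ differentiable at $u$. Then $A$ and $B$ coincide near $w$. Moreover, $A$ has a unique outer unit normal $\nu$ at $w$, and $w-\tau\nu\in\inte A$ for some $\tau>0$.

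Let $k$ run through a subsequence along which $x_k\to w$. For large $k$ we have $x_k\notin A$, because $x_k\notin D$. Put $p_k=P_A(x_k)$ and $\nu_k=(x_k-p_k)/\|x_k-p_k\|$. Then $p_k\to w$. Every cluster point of $(\nu_k)$ is an outer unit normal of $A$ at $w$, so $\nu_k\to\nu$. For large $k$ it follows that $p_k-\tau\nu_k\in A$, and by convexity
\[R_A(x_k)=p_k-\|x_k-p_k\|\nu_k\in A.\]
The points $p_k$ and $R_A(x_k)$ tend to $w$, so eventually both lie in $B$ as well. Then $x_{k+1}=p_k\in D$, a contradiction.
\end{proof}

Our last example shows that Theorem~\ref{R3} fails in $\R^4$, and hence, by taking products with $\R$, in all higher dimensions. It also shows that polyhedrality cannot be omitted from the convergence assertion of Theorem~\ref{poly}. The construction uses the lifting to a paraboloid that is familiar from Delaunay triangulations.

\begin{example}\label{R4}
There are closed convex cones $A,B\subseteq\R^4$ with a common interior point, and a starting point from which CRM does not converge.
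\end{example}

\begin{proof}
\textit{Step 1: a planar path.} For $l\geq0$, let row $l$ consist of the points $(j2^{-l-1},2^{-l})$ with $j=0,\dots,2^{l+1}$. List the rows in order, the even ones from left to right and the odd ones from right to left. Multiply all points by $1/8$, and call the resulting sequence $(\xi_k)_{k\geq0}$. It lies in $[0,\frac18]^2$, and its cluster set is $[0,\frac18]\times\{0\}$. Exactly $2^{l+1}+1$ steps start in row $l$, each of length $2^{-l-4}$. Hence
\begin{equation}\label{summable}
\sum_k\|\xi_{k+1}-\xi_k\|^2<\infty.
\end{equation}

We claim that
\[\eta_k\coloneqq\inf_{j\notin\{k,k+1\}}\langle\xi_j-\xi_k,\xi_j-\xi_{k+1}\rangle\in\big(0,\tfrac1{32}\big].\]
The upper bound is the squared diameter of the square. We check positivity before the scaling by $1/8$. For a horizontal step in row $l$, the inner product is at least $2\cdot4^{-l-1}$ if $\xi_j$ lies in row $l$, and at least $4^{-l-1}-4^{-l-2}$ otherwise. For the vertical step from row $l$ to row $l+1$, both coordinates contribute nonnegative terms. The horizontal term is at least $4^{-l-2}$ if $\xi_j$ lies in one of these two rows, and the vertical term is at least $4^{-l-2}$ otherwise. This proves the claim.

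\textit{Step 2: the cones.} In $\R^2\times\R\times\R$, put
\[v_k\coloneqq(\xi_k,\|\xi_k\|^2,1),\qquad\nu_k\coloneqq(\xi_k+\xi_{k+1},-1,-\langle\xi_k,\xi_{k+1}\rangle).\]
Then $1\leq\|v_k\|\leq2$, $\|\nu_k\|\geq1$, $\|\nu_k+e_3\|\leq\frac25$, and
\[\langle\nu_k,v_j\rangle=-\langle\xi_j-\xi_k,\xi_j-\xi_{k+1}\rangle.\]
In particular, $\nu_k$ is orthogonal to the linearly independent vectors $v_k$ and $v_{k+1}$. Let $\omega_k$ be the unit vector in their span with $\omega_k\perp v_{k+1}$ and $\alpha_k\coloneqq\langle\omega_k,v_k\rangle>0$. Note that $\omega_k\perp\nu_k$. With $\varepsilon_k\coloneqq\eta_k/6$, define
\[a_k\coloneqq\nu_k+\varepsilon_k\omega_k,\qquad b_k\coloneqq\nu_k+3\varepsilon_k\omega_k,\]
\[A\coloneqq\{x\mid\langle a_k,x\rangle\leq0\text{ for all }k\},\qquad B\coloneqq\{x\mid\langle b_k,x\rangle\leq0\text{ for all }k\}.\]

All the vectors $a_k,b_k$ lie within distance $\frac12$ of $-e_3$, so they make angles of at most $30^\circ$ with $-e_3$. Thus any two of them have a positive inner product, and $e_3\in\inte(A\cap B)$. Furthermore,
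\begin{equation}\label{others}
\langle a_j,v_k\rangle\leq0\quad\text{and}\quad\langle b_j,v_k\rangle\leq0\qquad(j\neq k).
\end{equation}
Indeed, both numbers vanish if $k=j+1$, and otherwise both are at most $-\eta_j+6\varepsilon_j=0$.

\textit{Step 3: one CRM step.} We have $\langle a_k,v_k\rangle=\varepsilon_k\alpha_k>0$. The projection of $v_k$ onto $a_k^\perp$ is $v_k-\lambda a_k$ with $\lambda=\varepsilon_k\alpha_k/\|a_k\|^2>0$. This point lies in $A$, by \eqref{others} and because $\langle a_j,a_k\rangle>0$ for all $j$. So $y=R_A(v_k)=v_k-2\lambda a_k$, and
\[\langle b_k,y\rangle=3\varepsilon_k\alpha_k-2\varepsilon_k\alpha_k\frac{\|\nu_k\|^2+3\varepsilon_k^2}{\|\nu_k\|^2+\varepsilon_k^2}=\varepsilon_k\alpha_k\frac{\|\nu_k\|^2-3\varepsilon_k^2}{\|\nu_k\|^2+\varepsilon_k^2}>0.\]
The projection of $y$ onto $b_k^\perp$ is therefore $v_k-2\lambda a_k-\mu b_k$ with $\mu>0$. It lies in $B$, by \eqref{others} and because $\langle b_j,a_k\rangle>0$ and $\langle b_j,b_k\rangle>0$ for all $j$. Hence $F(v_k)=\{a_k,b_k\}^\perp=\{\nu_k,\omega_k\}^\perp$, and
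\[C_T(v_k)=v_k-\alpha_k\omega_k=P_{\R v_{k+1}}(v_k).\]

\textit{Step 4: the orbit.} Let $\varphi_k$ be the angle between $v_k$ and $v_{k+1}$. It is acute, since $\langle v_k,v_{k+1}\rangle\geq1$. Starting from $x_0=v_0$, homogeneity gives
\[x_k=\|v_0\|\Big(\prod_{j<k}\cos\varphi_j\Big)\frac{v_k}{\|v_k\|}.\]
Now $\sin\varphi_k\leq\|v_{k+1}-v_k\|\leq2\|\xi_{k+1}-\xi_k\|$. By \eqref{summable}, $\sum_k\sin^2\varphi_k<\infty$, so the product has a positive limit. Since $(\xi_k)$ clusters at every point of a segment, $(x_k)$ clusters at every point of a nontrivial arc. In particular, it does not converge.
\end{proof}

\end{document}
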